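# The Price of Local Updates in Sequential Learning over Implicit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Recommender Systems (RS) are often trained by local updates: a block of feedback changes only the parameters of the user and items in that block. In this paper, we determine what such rules can guarantee when the items shown depend on the model being trained. We consider $N$ users, $M$ items and noiseless preferences of rank one. We prove that every deterministic local rule with $k$-dimensional dot-product scores can be made to misrank $\Omega(NM/k)$ blocks in a row, whatever its loss, optimizer, memory and computing power. For an arbitrary fixed scoring function of $\kappa$-bit embeddings, the bound is $\Omega(NM/\kappa^2)$. Both bounds are attained up to logarithmic factors. Fresh randomness in the updates does not restore a near-linear guarantee, whereas removing either locality or the feedback loop does. The proofs apply the Borsuk–Ulam theorem to a sphere of training runs.

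## 1 Introduction

An online RS has to learn from a stream of clicks over a very large catalogue. It can keep pace because each interaction touches very few parameters. The stochastic gradient step on a pairwise ranking loss (Rendle et al., 2009), for instance, reads and modifies one user vector and two item vectors.

Burashnikova, Maximov and Amini (2019) organize such steps around *blocks*, which are runs of unclicked items ended by a click. Their algorithm, SAROS, has a cost per update that does not grow with the catalogue. Its analysis assumes that items are displayed independently, from a fixed distribution unaffected by learning, a hypothesis that they describe as shared by nearly all the literature. A deployed system does not satisfy it, since the model influences what is displayed.

For linear classifiers the hypothesis can be dropped. The perceptron modifies only the active coordinates, and its mistake bound holds for every order of presentation. One may therefore hope that a suitable loss, step size or optimizer gives embeddings a similar guarantee.

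In this paper, we show that none does. We study the simplest collaborative problem, with two opposite types of users, two types of items, no noise and no bots. An unrestricted learner makes fewer than $N+M$ mistakes on it. The best deterministic local rule in dimension $k$ makes $NM/k$ mistakes in the worst case, up to a logarithmic factor. It thus improves on memorizing the preference matrix only by a factor of about its dimension. We also show that replacing the dot product by an arbitrary function can square this factor but do no more, and we prove a superlinear lower bound for randomized updates.

Section 2 reviews earlier work and Section 3 defines local rules. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related work

Guarantees for arbitrary orders of presentation are known for algorithms that update the whole model. Hazan, Kale and Shalev-Shwartz (2012) obtain near-optimal regret for online matrix prediction with matrix multiplicative weights. Herbster, Pasteris and Pontil (2016) and Herbster, Pasteris and Tse (2020) give mistake bounds that equal $O((N+M)\log(N+M))$ for rank-one sign matrices. Sketching makes multiplicative weights cheaper (Carmon et al., 2019), but each step still uses the accumulated data. The lower bounds in this literature apply to all learners, so they do not measure the cost of locality.

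For incremental low-rank updates, the closest results concern Oja's algorithm for online PCA. With a fixed step size it can have linear regret (arXiv:2612.14446). With a random step size it has nearly optimal regret against an oblivious adversary (Buzaglo et al., 2026). These results are about one update formula. Our lower bounds cover all local rules and place no limit on memory. We know of no earlier superlinear lower bound for this class.

Our method owes much to distributed computing, where local rules resemble population protocols (Angluin et al., 2006). Delaying the participants whose state is ambiguous goes back to Fischer, Lynch and Paterson (1985). Spaces of executions were used for set agreement by Herlihy and Shavit (1999) and Chaudhuri et al. (2000). Hiding a few coin flips to defeat a randomized protocol is an idea of Aspnes (1998) and of Bar-Joseph and Ben-Or (1998). Those arguments postpone an irrevocable decision. A learner never has to decide, so we need a long execution in which every step is an error. In learning theory, the Borsuk–Ulam theorem has been applied to sign-rank (Hatami, Hosseini and Meng, 2023) and replicability (Chase et al., 2024).

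Finally, case (b) of our Lemma 1 is a topological form of an inequality of Figiel, Lindenstrauss and Milman (1977). We recall a statement of this kind from recent work of Frick, Hosseini and coauthors on triangulations of projective spaces, although we have not checked that attribution. We give a proof and claim no novelty for the lemma or its method.

## 3 Problem Setting and Framework

We write $[n]=\{1,\dots,n\}$ and $n_0=\min(N,M)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements. Users and items are both called *agents*.

### 3.1 Learning Objective

Each agent $v$ has a hidden *taste* $x_v\in\{-1,+1\}$, and user $u$ clicks item $i$ if and only if $x_ux_i=+1$. We use the smallest possible blocks. A block $(u,i',i)$ consists of a user, an unclicked item $i'$ and a clicked item $i$. Blocks arrive with increasing integer time stamps.

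The system ranks items by a score $h(\mathbf U_u,\mathbf V_i)$ computed from the current embeddings, with ties broken in favor of the smaller index. A block is a *mistake* if $i'$ is ranked above $i$ just before the update. The objective is to make few mistakes.

### 3.2 Local Rules

Each agent owns a *record*, which may contain any amount of information. Its embedding is a function of its record.

> **Local rule**
>
> **Input:** initial records, chosen without knowledge of $x$.
>
> **For** each block $(u,i',i)$ with time stamp $t$:
> 1. Rank $i$ and $i'$ by their current scores.
> 2. Replace the records of $u$, $i'$ and $i$ by arbitrary functions of these three records, the block and $t$.
> 3. Leave all other records unchanged.

In a *randomized* local rule, step 2 also receives a fresh independent seed of finitely many bits.

The block update of SAROS is local. It is a gradient step on

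$$\log\big(1+e^{-\mathbf U_u^\top(\mathbf V_i-\mathbf V_{i'})}\big)+\mu\big(\|\mathbf U_u\|^2+\|\mathbf V_i\|^2+\|\mathbf V_{i'}\|^2\big).$$

It remains local with another loss, with clipping, with a cap on the number of updates per user, or with row-wise momentum and adaptive step sizes. A local rule may even store in each record everything its past partners knew, and refit a model to that information after every block.

## 4 Analysis

Only the way in which two records are combined into a score is restricted.

**Assumption 1.** One of the following holds.

- **(a)** The embeddings lie in $\mathbb R^k$ and $h$ is the dot product. We then put $w=k+1$.
- **(b)** The embeddings are strings of $\kappa\ge1$ bits and $h$ is any fixed function. We then put $w=200\kappa^2$.

The central result is the following.

**Theorem 1.** *Consider a deterministic local rule satisfying Assumption 1, with any initial records, and let $n_0\ge Cw$. For all but a fraction $2e^{-n_0/8}$ of the taste vectors $x$, there is a sequence of at least*

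$$c\,\frac{NM}{w}$$

*blocks, consistent with $x$, in which every block is a mistake and no user is shown the same item twice.*

Theorem 1 applies to each value of a random initialization. The tastes can be drawn uniformly and independently of it, so that only the exposure depends on the model. Moreover, every block follows the system's own ranking: the user skips the candidate ranked first and clicks the one ranked second. The logistic ranking loss is at least $\log 2$ on each block, while the scores $x_ux_i$ have loss below $0.13$.

Both cases of the theorem are tight up to logarithms.

**Theorem 2.** *There are deterministic local rules with the following mistake bounds on every consistent sequence.*

- **(a)** *$CNM\log(2k)/k$, with dot products in any dimension $k\le n_0$.*
- **(b)** *$CNM\log^4(N+M)/\kappa^2$, with $\kappa$-bit embeddings, whenever $C\log^2(N+M)\le\kappa\le\sqrt{n_0}$.*

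Thus, for $N=M$, a near-linear guarantee requires dimension about $N$ with dot products, and about $\sqrt N$ bits with the best scoring function.

Adding noise is a natural defense, because the exposure cannot anticipate future seeds. It is not sufficient.

**Theorem 3.** *Consider a randomized local rule satisfying Assumption 1, with any initial records, and let $n_0\ge Cw^3\log n_0$. For all but a fraction $2e^{-n_0/8}$ of the taste vectors, there is an exposure policy that observes the records, but not the future seeds, and under which the expected number of mistakes is at least*

$$c\,n_0\left(\frac{n_0}{w^3\log n_0}\right)^{1/5}.$$

The difficulty comes from the combination of locality and feedback, as two elementary observations show.

**Proposition 1.** *With dot products in dimension one, a non-local rule makes fewer than $N+M$ mistakes on every consistent sequence. Also in dimension one, a randomly initialized local rule makes at most $(N+M)(1+\log n_0)$ expected mistakes on every consistent sequence fixed in advance.*

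Occasional retraining does not remove the difficulty.

**Corollary 1.** *Suppose that a deterministic rule satisfying Assumption 1 is local, except that after every $T_0$ blocks it may rewrite all records using the whole history. If $w\le T_0\le cn_0^2/w$, it makes at least $cn_0\sqrt{T_0/w}$ mistakes for some tastes and some consistent sequence.*

The proof of Theorem 1 starts from a symmetry: the tastes $x$ and $-x$ produce the same clicks. We attach a training run to every point of a $d$-dimensional sphere, with opposite tastes at antipodal points. The runs use only blocks that are mistakes. Although the rule may be discontinuous, locality lets us arrange that only $O(d)$ records are discontinuous at any point.

In case (a), if the run lacks further mistakes, then the vectors $x_u\mathbf U_u$ of the remaining users lie in an open half-space. This is impossible when a positive combination of these vectors vanishes, a condition given by $w$ odd equations. The Borsuk–Ulam theorem solves these equations for $d/w$ passes over the users at once, and $d$ can be proportional to $n_0$.

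## 5 Conclusion

We determined the worst-case number of mistakes of deterministic local rules on rank-one preferences, up to logarithms. It is $NM/k$ for dot products and $NM/\kappa^2$ for general scoring functions. Hence no refinement of a local update such as that of SAROS can have a near-linear guarantee in small dimension without a hypothesis on exposure.

These are worst-case statements. The exposure may depend on the tastes and the records, users return several times, and we do not claim that a particular production policy generates the bad sequences. Rules that continually train shared weights, replay other users' data, or update items sampled outside the block are not local in our sense. For randomized rules we do not know the optimal exponent: when $N=M$ and $w$ is constant, it lies between $6/5$ and $2$.

## Appendix A. Proofs

The lower bounds use the following notation.

| Symbol | Meaning |
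|---|---|
| $\mathcal A,\mathcal B$ | the two sides, of sizes $4Ln$ and $n$ |
| $m,\ L$ | number of epochs, and of phases per epoch |
| $d=mw$ | dimension of the sphere $\mathbb S^d$ |
| $\sigma$ | a script, that is, a sign vector describing a run |
| $\phi_e$ | the wall function that determines coordinate $e$ of a script |
| $\lambda_v,\ r_v,\ f_{ab}$ | capacity, residual and flow in a phase |

### A.1 Meetings and obstructions

Group the items into pairs $i<i'$ and consider only tastes with $x_{i'}=-x_i$. We treat a pair as a single agent. Its taste is $x_i$, and its record and embedding consist of those of its two items. A *meeting* of a user and a pair is the block that they form, with the disliked item first.

Let $\hat y=+1$ if $i$ is ranked above $i'$, and $\hat y=-1$ otherwise. This is a function of the two agents' embeddings. A meeting of $a$ and $b$ is a mistake exactly when $\hat y\ne x_ax_b$. Its update depends on the tastes only through $x_ax_b$. From now on, users and pairs play symmetric roles.

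Let $A$ and $B$ be finite nonempty sets of embeddings of the two sides, in either order. Put $\tilde A=A\times\{\pm1\}$ and $\tilde B=B\times\{\pm1\}$. A set $O\subseteq\tilde A$ is an *obstruction* if, for every $(\mathbf b,x')\in\tilde B$, some $(\mathbf a,x)\in O$ has $\hat y(\mathbf a,\mathbf b)\ne xx'$. Let $\Delta$ be the simplex of probability vectors on $\tilde A$. Flipping the signs induces an involution $p\mapsto\bar p$ of $\Delta$.

**Lemma 1.** *Under Assumption 1 there is a continuous map $\Psi:\Delta\to\mathbb R^w$ with $\Psi(\bar p)=-\Psi(p)$ such that, whenever $\Psi(p)=0$, the support of $p$ contains an obstruction of size at most $w+1$.*

**Proof.** *Case (a).* Represent a user by $(\mathbf U,1)$ and a pair by $(\mathbf V_i-\mathbf V_{i'},\varepsilon)$. For small $\varepsilon>0$, the finitely many inner products of these vectors in $\mathbb R^w$ are nonzero and have sign $\hat y$. With this representation, put $\Psi(p)=\sum p(\mathbf a,x)\,x\mathbf a$.

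If $\Psi(p)=0$, Carathéodory's theorem gives at most $w+1$ points of the support whose vectors $x\mathbf a$ have $0$ in their convex hull. They cannot all have a positive inner product with $x'\mathbf b$, so they form an obstruction.

*Case (b).* For $z=(\mathbf b,x')\in\tilde B$, let $\chi_z\in\{0,1\}^{\tilde A}$ indicate the points $(\mathbf a,x)$ with $\hat y(\mathbf a,\mathbf b)=xx'$. Set

$$Y=\{p\in\Delta:\max_z\langle\chi_z,p\rangle\ge3/4\},\qquad D=\lfloor64\log|\tilde A|\log|\tilde B|\rfloor .$$

One side has at most $2^\kappa$ embeddings and the other at most $2^{2\kappa}$, so $D+1\le w$. We construct a continuous odd map $Y\to\mathbb S^D$.

Let $\beta=16\log|\tilde B|$ and $\varepsilon=1/(16\log|\tilde A|)$. On the open simplex, define the invariant function

$$\Phi(p)=\frac1\beta\log\sum_ze^{\beta\langle\chi_z,p\rangle}-\varepsilon\sum_sp_s\log p_s+\delta\sum_s\log p_s .$$

If $p=\bar p$, then every $\langle\chi_z,p\rangle$ equals $1/2$, and so $\Phi(p)\le5/8$. Let $p_0$ be the uniform vector. The equivariant map $p\mapsto\frac78p+\frac18p_0$ sends $Y$ to a compact subset of the open simplex, on which the first term of $\Phi$ is at least $23/32$. Choose $\delta>0$ so small that $\Phi\ge11/16$ on this subset.

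Take a regular value $t\in(5/8,11/16)$. Then $\mathcal M=\{\Phi\ge t\}$ is a compact manifold with boundary on which the involution acts freely, and $Y$ maps equivariantly into it.

Let $P=\operatorname{diag}(p)$, and let $\Sigma$ be the covariance matrix of $\chi_z$ under weights proportional to $e^{\beta\langle\chi_z,p\rangle}$. Then

$$\nabla^2\Phi\preceq\beta\Sigma-\varepsilon P^{-1},\qquad\operatorname{tr}(P^{1/2}\Sigma P^{1/2})\le\tfrac14 .$$

At most $\beta/(4\varepsilon)$ eigenvalues of $P^{1/2}\Sigma P^{1/2}$ reach $\varepsilon/\beta$. Hence, at every point, the Hessian of $-\Phi$ has at most $D$ non-positive eigenvalues. This remains true after restriction to the simplex.

By compactness, a small $C^2$ perturbation of $-\Phi$ away from the boundary gives a Morse function on the quotient of $\mathcal M$, with all indices at most $D$. A compact sublevel set of a Morse function is homotopy equivalent to a CW complex with one $j$-cell per critical point of index $j$ (Milnor, 1963, §3). So the quotient has the homotopy type of a complex of dimension at most $D$. By cellular approximation, the classifying map of its double cover can be deformed into $\mathbb{RP}^D$. Lifting it gives an odd map $\mathcal M\to\mathbb S^D$, and hence an odd map $Y\to\mathbb S^D$.

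Extend this map to $\psi:\Delta\to\mathbb R^w$ by Tietze's theorem, and put $\Psi(p)=\psi(p)-\psi(\bar p)$. If $\Psi(p)=0$, then $p\notin Y$, so each $z$ errs on more than a quarter of the mass of $p$. By a union bound, $\lceil4\log|\tilde B|\rceil\le w$ independent samples from $p$ form an obstruction with positive probability. ∎

### A.2 A sphere of runs

Fix a deterministic rule and positive integers $n,L,m$ with $d=mw\le n/200$. Take $4Ln$ agents $\mathcal A$ on one side and $n$ agents $\mathcal B=[n]$ on the other. Time is divided into $m$ *epochs* of $L$ *phases* each.

**Scripts.** A script of length $j$ is a sign vector $\sigma$. It has a coordinate $\sigma_v$ for each agent, and a coordinate $\sigma_{j',ab}$ for each $j'\le j$ and $(a,b)\in\mathcal A\times\mathcal B$. It describes the following run.

- The tastes are $x_v=\sigma_v$.
- In phase $j'$, form the graph $G_{j'}=\{ab:\sigma_{j',ab}=+1\}$.
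- Each non-isolated $a$ points to its smallest neighbor. Each $b$ that is pointed to meets the smallest agent pointing to it, at time $(j'-1)n+b$.

The meetings of a phase therefore form a matching.

The *view* of an agent consists of its taste and of its partners and records in all phases so far. An agent is *available* for the next phase unless it belongs to $\mathcal A$ and has already had a meeting in the epoch of that phase. A pair $ab$ is *useful* if its agents have never met and their meeting would be a mistake. Both properties are determined by the views of the agents concerned.

Let $\bar\sigma$ be $\sigma$ with all tastes reversed. It produces the same partners, records and useful pairs as $\sigma$.

**Walls.** To each coordinate $e$ we attach a continuous semialgebraic function $\phi_e$ on $\mathbb S^d$, called a wall. Define

$$\operatorname{dist}(\xi,\sigma)=\max_e\big(-\sigma_e\phi_e(\xi)\big)_+ .$$

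A script is *compatible* with $\xi$ if this quantity is zero. Every point has a compatible script. Every script compatible with a point close enough to $\xi$ is also compatible with $\xi$.

The taste walls are $\phi_v(\xi)=\langle g_v,\xi\rangle$, where any $d+1$ of the vectors $g_v\in\mathbb R^{d+1}$ are linearly independent. All other walls will be even functions, so that $\operatorname{dist}(-\xi,\bar\sigma)=\operatorname{dist}(\xi,\sigma)$.

Suppose that the walls of the phases before $j$ are defined. Functions $\lambda_v:\mathbb S^d\to[0,1]$ are *admissible capacities* for phase $j$ if the following hold, for scripts of length $j-1$.

- **(C1)** They are continuous, semialgebraic and even.
- **(C2)** If $\lambda_v(\xi)>0$, then all scripts compatible with $\xi$ give $v$ the same view, and $v$ is available.
- **(C3)** In any script compatible with $\xi$, at most $q=n/14$ available agents have $\lambda_v(\xi)<1$.

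Given such capacities, we build a greedy fractional matching. Set $r_b=\lambda_b$ for $b\in\mathcal B$. For $a\in\mathcal A$, set $r_a\leftarrow\min(r_a,\lambda_a)$, where $r_a$ is carried over from the previous phase and is reset to $1$ when an epoch begins. Then visit the pairs $ab$ in a fixed order, and put

$$f_{ab}=\min(r_a,r_b)\,\mathbb 1[ab\text{ is useful}],\qquad r_a\leftarrow r_a-f_{ab},\qquad r_b\leftarrow r_b-f_{ab}. \tag{1}$$

Where the minimum is positive, (C2) shows that usefulness is well defined and locally constant. Elsewhere $f_{ab}=0$. By induction, all flows and residuals are continuous, semialgebraic and even.

The walls of phase $j$ are $\phi_{j,ab}=f_{ab}-\tau_{j,ab}$. The thresholds $\tau_{j,ab}$ are drawn independently and uniformly from $(1/4,1/3)$ after the capacities have been chosen.

**Lemma 2.** *Suppose that phases $1,\dots,j$ were built from admissible capacities, where $j\ge0$. Almost surely:*

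1. *At most $d$ walls vanish at any point.*
2. *The scripts compatible with any given point give the same view to all but $14d$ agents, and all their meetings are useful.*
3. *Admissible capacities exist for phase $j+1$.*

**Proof.** *Part 1.* We show that the common zero set of any $s$ walls has dimension at most $d-s$, a negative dimension meaning that it is empty. This holds for the taste walls. Add the other walls one at a time. A semialgebraic function on a semialgebraic set of dimension at most $t$, with $t\ge0$, has only finitely many level sets of dimension $t$. So all but finitely many values of each new threshold preserve the property.

*Part 2.* Fix $\xi$. We show by induction on $j$ that each wall vanishing at $\xi$ accounts for at most $14$ exceptional agents. For $j=0$ it accounts for one.

In phase $j$, let $\bar G=\{ab:f_{ab}(\xi)\ge\tau_{j,ab}\}$. The flow at each agent is at most $1$ and the thresholds exceed $1/4$, so $\bar G$ has maximum degree at most $3$. Its edges are useful. By (C2), each of their endpoints has the same previous view in all compatible scripts.

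The graphs $G_j$ of these scripts are subgraphs of $\bar G$ that differ only on edges whose wall vanishes. The partner of $v$ depends only on edges with an endpoint within distance $2$ of $v$ in $\bar G$. Each vanishing wall thus affects the partners of at most $2+4+8=14$ agents.

Consider an unaffected agent whose previous view is common to all compatible scripts. Either it is idle in all of them, or it meets the same partner, whose previous view is also common. Since the rule is local, its new view is common too.

*Part 3.* If a family of scripts has no common compatible point, then $\min_\xi\max_\sigma\operatorname{dist}(\xi,\sigma)>0$, with the maximum taken over the family. Let $\theta>0$ be the minimum of $1$ and these finitely many numbers. Call $\sigma$ *near* $\xi$ if $\operatorname{dist}(\xi,\sigma)<\theta$. The scripts near $\xi$ have a common compatible point, so by Part 2 they give the same view to all but $14d$ agents. Define

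$$\lambda_v(\xi)=\min\Big\{1,\ \frac1\theta\min_{(\sigma,\sigma')}\max\big(\operatorname{dist}(\xi,\sigma),\operatorname{dist}(\xi,\sigma')\big)\Big\}. \tag{2}$$

The inner minimum ranges over pairs of scripts, possibly equal, such that $v$ has different views in the two or is unavailable in $\sigma$. An empty minimum is $+\infty$.

This set of pairs is invariant under reversal of the tastes, which gives (C1). Property (C2) is immediate. An available agent with the same view in all near scripts has $\lambda_v=1$, and $14d\le q$, which gives (C3). ∎

**Lemma 3.** *If all $mL$ phases are built from admissible capacities, then some script compatible with a point of $\mathbb S^d$ has at least $mLn/40$ meetings.*

**Proof.** There are finitely many scripts, so only finitely many embeddings occur. Let $\Psi$ be the map of Lemma 1 for these embeddings.

Let $r_a^\ell(\xi)$ be the residual of $a\in\mathcal A$ at the end of epoch $\ell$. Fix a script compatible with $\xi$. During the epoch, at most $Ln$ agents of $\mathcal A$ have a meeting, and at most $Lq$ others have a capacity below $1$ in some phase. The total flow is at most $Ln$. Therefore

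$$\sum_ar_a^\ell\ge4Ln-2Ln-Lq>0.$$

If $r_a^\ell(\xi)>0$, then $a$ had positive capacity in every phase of the epoch. By (C2), it enters all these phases with the same embedding $\mathbf a$, and $(\mathbf a,x_a)$ is locally constant in $\xi$. Let $p^\ell(\xi)\in\Delta$ be obtained by placing mass $r^\ell_a(\xi)$ at $(\mathbf a,x_a)$ for each such $a$, and normalizing. Then $p^\ell$ is continuous and $p^\ell(-\xi)=\overline{p^\ell(\xi)}$.

The map $\xi\mapsto(\Psi(p^\ell(\xi)))_{\ell\le m}$ from $\mathbb S^d$ to $\mathbb R^{mw}=\mathbb R^d$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some point $\xi^*$. Fix a script compatible with $\xi^*$, and an epoch.

*The flow is large.* By Lemma 1, there are at most $w+1$ agents of $\mathcal A$ whose residuals stay positive throughout the epoch and whose signed embeddings form an obstruction. Each of them has at most one meeting per epoch. So at most $(w+1)m\le2d$ agents of $\mathcal B$ ever meet one of them.

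In each phase, every other $b$ forms a useful pair with one of these agents $a$. After that pair is visited in (1), we have $\min(r_a,r_b)=0$, and hence $r_b=0$. By (C3), the total flow of the epoch is at least $L(n-q-2d)$.

*The flow has small support.* Each positive $f_{ab}$ exhausts $r_a$ or $r_b$. Residuals in $\mathcal B$ are exhausted at most $Ln$ times during the epoch. An agent of $\mathcal A$ is exhausted at most once, and all its capacities in the epoch up to that time are positive.

If these capacities all equal $1$, the agent has carried a total flow of $1$. There are at most $Ln$ such agents. By (C2) and (C3), there are at most $Lq$ others. So at most $L(2n+q)$ flow values of the epoch are positive.

*Counting meetings.* Flow values are at most $1$, and those not exceeding their threshold are below $1/3$. The graphs $G_j$ of the epoch therefore have, in total, at least

$$L(n-q-2d)-\frac{L(2n+q)}3=\frac{L(n-4q-6d)}3\ge\frac{9Ln}{40}$$

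edges. Their degrees are at most $3$. Hence at least $|G_j|/3$ agents point to a neighbor in phase $j$, and at least $|G_j|/9$ meetings take place. Summing over the phases and epochs proves the lemma. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take any subpopulation with at least $N/4$ users and $M/4$ items, and pair its items. Let $n_1\le n_2$ be the sizes of the two resulting sides, and set

$$n=\lfloor n_1/4\rfloor,\qquad L=\lfloor n_2/n_1\rfloor,\qquad m=\lfloor n/(200w)\rfloor.$$

For large $C$ we have $m\ge1$. Lemmas 2 and 3 give tastes on the subpopulation and a run with at least $mLn/40\ge cNM/w$ meetings, all useful. Thus every block is a mistake and no user sees an item twice. The run does not depend on the tastes outside the subpopulation.

Let $\mathcal G\subseteq\{\pm1\}^{N+M}$ be the set of taste vectors for which the conclusion fails. Recall that $\mathcal G$ *shatters* a set of agents if every sign pattern on that set extends to a member of $\mathcal G$. We have just shown that $\mathcal G$ shatters no set with at least $N/4$ users and $M/4$ items.

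By Hoeffding's inequality, there are at most $2^{N+M}(e^{-N/8}+e^{-M/8})$ other sets. Every family $\mathcal G$ shatters at least $|\mathcal G|$ sets (Pajor, 1985). Hence $|\mathcal G|\le2e^{-n_0/8}\,2^{N+M}$. ∎

A rule may use the number of past blocks in place of the time stamp. In that case, fill the unused stamps with blocks involving one spare user and two spare items. The same number of mistakes occurs, and they make up at least $1/40$ of all blocks.

**Proof of Corollary 1.** In each period, use $n'=\lceil C\sqrt{T_0w}\rceil$ users and $n'$ items that have not appeared before. Their tastes are still unconstrained. Theorem 1, applied to their current records, gives tastes for them and $T_0$ consecutive mistakes. This can be repeated $\lfloor n_0/n'\rfloor$ times. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Call the agents of the smaller side *anchors*. Divide them into $g=\lceil n_0/k\rceil$ numbered groups of size at most $k$. Each agent $v$ stores a group index, a subset $K_v$ of that group, and the products $x_vx_z$ for $z\in K_v$. An anchor starts with its own group and $K_v=\{v\}$. Every other agent starts with index $\infty$ and $K_v=\varnothing$.

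A block reveals the products of the tastes of its three agents. In an update, all three adopt the smallest of their indices, together with the union $K$ of the sets that carried this index. The revealed products let them compute their signs on $K$. The new index is finite, because every block contains an anchor.

An update makes *progress* if some participant lowers its index or enlarges its set by a factor of at least $3/2$. The number of such updates is at most

$$Q=\big\lceil(N+M)\,g\,(1+\log_{3/2}k)\big\rceil\le CNM\log(2k)/k .$$

Before any other update, the three indices agree and each set has more than $2|K|/3$ elements. In that case

$$|K_u\cap K_i|>|K|/3\quad\text{and}\quad|K_u\cap K_{i'}|>|K|/3. \tag{3}$$

*(a)* Update after every block. The embedding of $v$ has entry $x_vx_z$ at the position of $z$ within its group, for each $z\in K_v$, and zeros elsewhere. When the indices agree,

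$$\mathbf U_u^\top\mathbf V_i=x_ux_i|K_u\cap K_i|.$$

Under (3), the clicked item has a positive score and the unclicked one a negative score. So there are at most $Q$ mistakes.

*(b)* Update only after mistakes, and let each record count its updates. We compress the sets by the birthday argument familiar from simultaneous-message protocols (Babai and Kimmel, 1997). Put $\nu=30\log(N+M)$ and $s=\lceil6(\sqrt{\nu k}+\nu)\rceil$.

For each agent, counter value and nonempty set $K_v$, draw an independent sample that includes each element of $K_v$ independently with probability $\min(1,\sqrt{\nu/|K_v|})$. These samples form a table. The embedding lists the first $s$ anchors of the current sample, with their signs. The score is the product of the two signs at the first common anchor, or $0$ if there is none.

The embedding takes $O(s\log(N+M))$ bits. This is at most $\kappa$ for $k=\lfloor c\kappa^2/\log^3(N+M)\rfloor$, and the assumptions on $\kappa$ ensure that $1\le k\le n_0$.

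Fix a sequence of $2Q$ blocks and perform an update on each. The sets $K_v$ do not depend on the table, and at least $Q$ of the blocks satisfy (3). Such a block can be a mistake only if one of its three samples is truncated, or if the user's sample is disjoint from an item's sample. By the Chernoff bound and (3), this event has probability at most

$$3\cdot2^{-s}+2e^{-\nu/3}\le5(N+M)^{-10}.$$

Different blocks use different entries of the table, so these events are independent. There are at most $(N+M)^{6Q}$ sequences. The probability that one of them consists entirely of mistakes is at most $(5(N+M)^{-4})^Q<1$.

Fix a table for which no such sequence exists. Correctly ranked blocks change nothing, so the resulting deterministic rule makes fewer than $2Q$ mistakes. ∎

**Proof of Proposition 1.** The non-local rule maintains the connected components of the graph of past blocks. On each component it keeps signs that agree with $x$ up to a common factor, and uses them as embeddings. Every mistake merges components, which can happen fewer than $N+M$ times.

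For the local rule, use construction (a) with $k=1$ and the anchors in uniformly random order, as in the least-element lists of Cohen (1997). The index of $v$ is the smallest rank among the anchors linked to $v$ by a time-ordered chain of blocks. This set grows with time and does not depend on the random order. Its minimum therefore changes at most $\sum_{j\le n_0}1/j$ times in expectation. Every mistake lowers some index. ∎

### A.5 Proof of Theorem 3

Once the seeds are fixed, Lemma 3 provides a bad run, but that run may depend on future seeds. We show that this foresight is worth little.

Use the setting of A.2 with $L=1$, and put

$$m=\Big\lfloor c_0\Big(\frac n{w^3\log n}\Big)^{1/5}\Big\rfloor,\qquad d=mw,\qquad\Lambda=112\,dm.$$

For a small absolute constant $c_0$, and provided that $m\ge1$,

$$14d\le\frac n{28},\qquad56\Lambda d\le\frac n{160},\qquad\Lambda\sqrt{40nd\log n}\le\frac n{160}. \tag{4}$$

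It suffices to find tastes on these agents and a policy with at least $mn/80$ expected mistakes. The shattering argument of A.3, with $n$ proportional to $n_0$, then gives the theorem.

**Step 1: a Lipschitz value function.** A *position* $X$ is a set of agents with their views. For a matching $\pi$ of useful pairs in $X$, let $X^\pi$ be the random position after one phase with these meetings. Define

$$\operatorname{val}_m=0,\qquad\operatorname{val}_{j-1}(X)=\max_\pi\big\{|\pi|+\mathbb E\operatorname{val}_j(X^\pi)\big\}.$$

The maximizing matchings define a policy that uses no future seeds and achieves $\operatorname{val}_0$ expected mistakes. The values lie in $[0,mn]$ and are invariant under reversal of all tastes. By backward induction, they do not increase when agents are deleted.

For a position containing all the agents, let

$$F_j(X)=\min_S\big\{\operatorname{val}_j(X\setminus S)+\Lambda|S|\big\}.$$

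Then $0\le F_j\le\operatorname{val}_j$, and every minimizer has $|S|\le mn/\Lambda$. If two positions differ only on a set $J$ of agents, adding $J$ to $S$ shows that

$$|F_j(X)-F_j(X')|\le\Lambda|J|. \tag{5}$$

If $\pi$ is a matching of useful pairs that avoids a minimizer for $F_{j-1}(X)$, then keeping the same $S$ gives

$$\mathbb EF_j(X^\pi)\le F_{j-1}(X)-|\pi|. \tag{6}$$

**Step 2: avoiding a minimizer.** Attach one seed to each time stamp, shared by all scripts. We build the phases in order, drawing first the thresholds of a phase and then its seeds. Let $X_j(\sigma)$ be the position after $j$ phases of $\sigma$.

At the start of phase $j$, choose for each script a minimizer $S(\sigma)=S(\bar\sigma)$ for $F_{j-1}(X_{j-1}(\sigma))$. With $\theta$ as in Lemma 2, let $y_e$ be $\phi_e(\xi)/\theta$ clipped to $[-1,1]$.

At most $d$ coordinates have $|y_e|<1$. Indeed, each such coordinate takes both signs among the scripts near $\xi$, so its wall vanishes at their common compatible point.

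Draw $s$ uniformly from $(-1,1)$ and $\epsilon$ independently and uniformly from $\{\pm1\}$. Form a random script $\sigma'$ with taste coordinates $\operatorname{sign}(y_v-\epsilon s)$ and other coordinates $\operatorname{sign}(y_e-s)$. Its law is continuous and piecewise linear in $y$, and is supported on at most $2(d+1)$ scripts, all near $\xi$. Replacing $\xi$ by $-\xi$ gives the law of $\bar\sigma'$.

We replace the capacities (2) by

$$\lambda'_v=\min\Big\{\lambda_v,\ \big(1-2(d+1)\Pr[v\in S(\sigma')]\big)_+\Big\}.$$

This lowers at most $2(d+1)mn/\Lambda\le n/28$ capacities. Since (2) leaves at most $14d\le n/28$ capacities below $1$, the new capacities are admissible. They vanish on $S(\sigma')$ for a most likely value $\sigma'$, which we now fix.

Let $\sigma$ be a script of length $j$ compatible with $\xi$, and let $\pi$ be its last matching. The positions $X=X_{j-1}(\sigma)$ and $X'=X_{j-1}(\sigma')$ differ on a set $J$ of at most $14d$ agents.

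Let $\pi'$ consist of the pairs of $\pi$ that avoid $J$. They are useful in $X'$ and avoid $S(\sigma')$, and $|\pi'|\ge|\pi|-|J|$. With the same seeds, $X^\pi$ and $X'^{\pi'}$ differ on at most $2|J|$ agents. Applying (5) twice and (6) once gives

$$F_j(X_j(\sigma))\le F_{j-1}(X_{j-1}(\sigma))-|\pi|+56\Lambda d+Z_j(\sigma), \tag{7}$$

where $Z_j(\sigma)$ is $F_j(X_j(\sigma))$ minus its expectation over the seeds of phase $j$.

Each of these $n$ seeds affects at most two agents. By (5) and McDiarmid's bounded-differences inequality, for every $\alpha>0$,

$$\mathbb E\big[e^{\alpha Z_j(\sigma)}\mid\text{earlier seeds}\big]\le e^{\alpha^2\Lambda^2n/2}. \tag{8}$$

**Step 3: few scripts occur.** Let $\mathcal T_j$ be the set of scripts of length $j$ that are compatible with some point. It does not depend on the seeds of phase $j$. Counting the cells of the arrangement of taste walls gives $|\mathcal T_0|\le2(5n)^d\le n^{10d}$.

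We claim that each $\sigma\in\mathcal T_{j-1}$ has at most $n^{10d}$ extensions in $\mathcal T_j$, in expectation over the new thresholds.

At a point compatible with $\sigma$, the vector $y$ equals $\sigma$ outside some set of $d$ coordinates. There are at most $n^3$ coordinates, and so at most $n^{3d}$ such sets. For each set, divide $[-1,1]^d$ into $(2n^6)^d$ cubes of side $n^{-6}$.

Each of the $5n$ capacities is a function of $y$, with Lipschitz constant at most $d(d+1)\le n^2$ in the maximum norm on these coordinates. The useful pairs are fixed by $\sigma$. For a useful pair, step (1) is the map

$$(r_a,r_b)\mapsto\big((r_a-r_b)_+,(r_b-r_a)_+\big),$$

which does not increase $\ell_1$ distances. Within a cube, each $f_{ab}$ thus stays in an interval of length $5n^{-3}$.

The new coordinate $\sigma_{j,ab}$ is then determined unless its threshold falls in this interval, which has probability at most $60n^{-3}$. There are $4n^2$ independent thresholds. The expected number of extensions arising from the cube is therefore at most $(1+60n^{-3})^{4n^2}\le4$. The claim follows from $4(2n^9)^d\le n^{10d}$.

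**Step 4: conclusion.** Iterating the claim and (8) gives

$$\mathbb E\sum_{\sigma\in\mathcal T_m}\exp\Big(\alpha\sum_{j\le m}Z_j(\sigma)\Big)\le n^{20dm}\,e^{\alpha^2\Lambda^2nm/2}.$$

Take $\alpha=\Lambda^{-1}\sqrt{40d\log n/n}$. There is a realization of the seeds and thresholds for which the conclusions of Lemma 2 hold and every $\sigma\in\mathcal T_m$ satisfies

$$\sum_jZ_j(\sigma)\le m\Lambda\sqrt{40nd\log n}.$$

For this realization the rule is deterministic and local. Lemma 3 gives a script $\sigma\in\mathcal T_m$ with at least $mn/40$ meetings. Summing (7) along it, and using $F_m\ge0$ and (4), we obtain

$$\operatorname{val}_0(X_0(\sigma))\ge F_0(X_0(\sigma))\ge\frac{mn}{40}-\frac{mn}{160}-\frac{mn}{160}=\frac{mn}{80}.$$

The position $X_0(\sigma)$ consists only of tastes and initial records, and its value is defined without reference to the realized seeds. For these tastes, the policy of Step 1 causes at least $mn/80$ expected mistakes. ∎
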